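\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}

\title{\textbf{On the number of folds needed to cross-validate the PLS estimator}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many folds $V$ cross-validation needs in order to estimate the prediction error of Partial Least Squares (PLS) with $k$ components, uniformly over all distributions and dimensions. There are $n$ independent observations and $2\le k\le\sqrt n$. The loss is the truncated squared error or the misclassification error, and the target is the error of PLS fitted on all folds but one. If each fold holds at least $k$ observations, cross-validation is uniformly consistent if and only if $V/k^4\to\infty$. If moreover $V\le n^{2/3}$, its worst-case mean absolute error has exact order $\min(1,k^2/\sqrt V)$. For the truncated squared error, the same threshold holds for the estimator refitted on the whole sample, once the sample size is averaged over a short window. For misclassification and covariates lying on at most $3k$ lines, we find the threshold for every fold size: in particular, leave-one-out is uniformly consistent if and only if $n/k^3\to\infty$. For unrestricted covariates we only locate this last threshold between $k=n^{1/4}$ and $k=n^{1/3}$. All the bounds rest on the Vandermonde expansion of the PLS residual polynomials.
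\end{abstract}

\begin{center}
{\bf\small Keywords}

\medskip
Partial Least Squares, cross-validation, stability, orthogonal polynomials, polynomial threshold functions.
\end{center}

\section{Introduction}

PLS regression replaces the covariates by $k$ latent components, built from the design and the response together. It is a standard tool for collinear or high-dimensional data \citep{HE88,FF93}. In applications, both the reported prediction error and the value of $k$ usually come from cross-validation, with five or ten folds or by leaving out one observation at a time. The theory has mostly followed other paths. \citet{BK16} and \citet{HR24} analyse early stopping, \citet{KS11} use degrees of freedom, and \citet{HRS25} compare the PLS path with gradient flow.

\citet{BGLa,BGLb} wrote the residual polynomial of PLS as an average over the subsets of $k$ eigenvalues, with weights containing a squared Vandermonde determinant. They deduced the shrinkage properties of PLS and a formula for its empirical risk; see also \citet{FO25}. We start from one feature of these weights: they vanish when two eigenvalues coincide. A tie therefore frees a component, which PLS spends on another direction. About $k^2$ pairs of eigenvalues can tie, and removing a fold can create or destroy a tie. Hence the index $k$ need not mean the same thing on two training sets.

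We show that this mechanism fixes the number of folds. Let $n$ independent observations with a common law be divided into $V$ folds of size $b$, with $2\le k\le\sqrt n$. Our first two results concern the error of PLS fitted on $V-1$ folds.
\begin{itemize}
\item If $b\ge k$, cross-validation is consistent uniformly over all laws if and only if $V/k^4\to\infty$ (Theorem \ref{th:main}). This holds for the truncated squared error and for misclassification. For the former, the lower bound comes from a noiseless linear model with $k+1$ covariates.
\item For misclassification and covariates lying on at most $3k$ lines, the necessary and sufficient condition is $V/(k^3\min(k,b))\to\infty$, whatever $b$ is (Theorem \ref{th:small}). Leave-one-out thus breaks down at $k$ of order $n^{1/3}$.
\item For the truncated squared error and $b\ge k$, the threshold $k^4$ also holds for the estimator refitted on all the data, on average over a short window of sample sizes. In the same sense, choosing among $K$ components, with $3\le K\le\min(b,\sqrt n)$, has a worst-case regret of order at least $\min(1,K^2/\sqrt V)$ (Theorem \ref{th:refit}).
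\end{itemize}

The principle that a stable rule can be cross-validated goes back to \citet{RW78} and \citet{DW79}, who obtained distribution-free bounds for local rules and potential function rules. See \citet{BBJM20} for a recent treatment of $V$ folds. \citet{NUW25} prove minimax lower bounds for the cross-validation of empirical risk minimizers, with ties in a majority vote as a central example. These works do not determine the stability of PLS.

Our upper bounds use the estimate conjectured by \citet{GL94} for the average sensitivity of polynomial threshold functions. \citet{KA14} obtained the exponent of the dimension, and \citet{OA26} the linear dependence on the degree, which we need. Given that estimate, sufficiency of $V\gg k^4$ follows from a degree count. The main contributions of this paper are the matching lower bounds, and a degree count sensitive to rank which gives the smaller threshold for small folds.

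The paper is organized as follows. Section \ref{sec:frame} sets the framework. Section \ref{sec:poly} draws two consequences from the formula for the residual polynomials. Section \ref{sec:stab} bounds the instability of PLS, and Section \ref{sec:ties} estimates the probability that a fold breaks a tie. Section \ref{sec:cv} gives the thresholds. Section \ref{sec:refit} treats refitting and the choice of $k$.

\section{Framework}\label{sec:frame}

\subsection{The regression model}

The observations $z_i=(x_i,y_i)$ are independent, with a common law $P$ on $\R^p\times\R$. We assume neither linearity nor the existence of moments. We denote by $\mathcal P$ the set of all such laws, in all dimensions $p$. The subset $\mathcal P_M$ consists of the laws under which $x$ lies in a union of $M$ lines through the origin. It contains every design with at most $M$ distinct points.

For a finite sample $D$ with design matrix $X$ and response $Y$, put $A=X^TX$ and $s=X^TY$. Following \citet{HE88}, the PLS estimator $\hat\beta_k(D)$ is the minimizer of $\|Y-X\beta\|^2$ over the span of $s,As,\dots,A^{k-1}s$. It is unique, because this span lies in the range of $A$. No intercept is fitted and the columns are not rescaled.

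A measurable loss $\ell(y,u)$ is called \emph{admissible} if it takes values in $[0,1]$ and $\ell(y,\cdot)$ has total variation at most $2$ for each $y$. Our two examples are
$$\ell_2(y,u)=\min\{(y-u)^2,1\},\qquad \ell_{01}(y,u)=\ind\{yu\le0\}.$$
The loss at a point $z=(x,y)$ and the prediction error are
$$g_k(z,D)=\ell\big(y,\langle x,\hat\beta_k(D)\rangle\big),\qquad L_k(D)=\int g_k(z,D)\,dP(z).$$

\subsection{Cross-validation}

The sample $D$ has size $n=bV$ and is divided into $V\ge2$ folds $B_1,\dots,B_V$ of size $b$. We write $D^{-v}$ for $D$ without $B_v$. The cross-validation estimate is
$$\CV_k(D)=\frac1n\sum_{v=1}^V\sum_{z\in B_v}g_k(z,D^{-v}).$$
Leave-one-out is the case $b=1$. We measure accuracy by
$$\mathcal E_k(P)=\E\,|\CV_k(D)-L_k(D^{-1})|.$$
The other natural target, $L_k(D)$, is considered in Section \ref{sec:refit}.

\medskip\noindent\textbf{Notation.} The letters $c$ and $C$ denote positive universal constants which may change from line to line, and $n_0$ is a large universal constant. We put
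$$\Gamma=\frac{k^{3/2}\min(k,b)^{1/2}}{\sqrt V},\qquad \Gamma_1=\min(1,\Gamma),\qquad \Psi(u)=u+\sqrt{u/b}.$$
Thus $\Gamma=k^2/\sqrt V$ when $b\ge k$, and $\Gamma_1\ge n^{-1/2}$ always. Finally, $D_U$ denotes a sample of $U$ folds of size $b$, and $\mathcal W=\{V,V+1,\dots,V+\lfloor\sqrt V\rfloor\}$.

\section{PLS and discrete orthogonal polynomials}\label{sec:poly}

\subsection{Expression of the residual polynomials}

Let $\lambda_1,\dots,\lambda_r$ be the distinct positive eigenvalues of $XX^T$ on whose eigenspaces $Y$ has a non-zero projection. We call them the \emph{atoms}, and denote by $\hat p_j^2$ the squared lengths of these projections. For $k\le r$ we have $\hat\beta_k=\hat P_k(A)s$ with $\hat P_k$ of degree less than $k$. The residual polynomial is $\hat Q_k(t)=1-t\hat P_k(t)$. For $k>r$ we have $\hat\beta_k=\hat\beta_r$, and we set $\hat Q_k=\hat Q_r$.

For $J\subset\{1,\dots,r\}$, let $\Delta_J$ be the Vandermonde determinant of $(\lambda_j)_{j\in J}$. The next statement is Theorem 3.4 of \citet{BGLb}, proved in \citet{BGLa}. It is a form of Heine's formula for orthogonal polynomials.

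\begin{theorem}[Blaz\`ere, Gamboa and Loubes]
For $k\le r$,
\begin{equation}\label{eq:heine}
\hat Q_k(t)=\frac1{Z_k}\sum_{|J|=k}W_J\prod_{j\in J}\Big(1-\frac t{\lambda_j}\Big),\qquad
W_J=\Delta_J^2\prod_{j\in J}\hat p_j^2\lambda_j^2,\qquad Z_k=\sum_{|J|=k}W_J.
\end{equation}
\end{theorem}

Let $F_k=[s,As,\dots,A^{k-1}s]$ and $H_k=F_k^TAF_k$. By the Cauchy--Binet formula, $Z_k=\det H_k$. Define
$$T_k=F_k\adj(H_k)F_k^Ts,\qquad T_0=0,\qquad Z_0=1.$$
Both $Z_k$ and $T_k$ are polynomials in the entries of $(A,s)$. If $k\le r$, then $Z_k>0$ and the normal equations give $\hat\beta_k=T_k/Z_k$. If $k>r$, then $Z_k=0$ and $T_k=0$. Indeed $H_k\adj(H_k)=0$ in that case, and $H_k$ and $F_k$ have the same kernel.

Put $s_j^2=\lambda_j\hat p_j^2$, so that $\sum_js_j^2=\|s\|^2$. From \eqref{eq:heine} we get, for every $k\ge1$,
\begin{equation}\label{eq:ZT}
Z_k=\sum_{|J|=k}\Delta_J^2\prod_{j\in J}\lambda_js_j^2,\qquad
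T_k=\sum_{|J|=k}\Delta_J^2\Big(\prod_{j\in J}s_j^2\Big)\,q_J(A)s,
\end{equation}
where $q_J(t)=t^{-1}\{\prod_{j\in J}\lambda_j-\prod_{j\in J}(\lambda_j-t)\}$. This polynomial is homogeneous of degree $k-1$ in $t$ and the $\lambda_j$ jointly.

\subsection{Degree of PLS in the observations}

The first consequence of the formula is a bound on the degree of PLS. It does not involve $p$, and it improves when the observations that vary span a small space.

\begin{lem}\label{lem:degree}
Let $(A_0,s_0)$ come from a fixed sample. Let $(x_i,y_i)$ be finitely many further observations whose covariates span a space of dimension at most $d$, with $d\ge1$. Set
$$A=A_0+\sum_i\omega_ix_ix_i^T,\qquad s=s_0+\sum_i\omega_iy_ix_i.$$
Then $Z_k$ and $T_k$ have degree at most $5k\min(d,k)$ in $\omega$.
\end{lem}

\begin{proof}
For $\omega\ge0$, the pair $(A,s)$ comes from a sample containing the observations $\sqrt{\omega_i}(x_i,y_i)$, so \eqref{eq:ZT} applies. Replace $\omega$ by $t\omega$ and let $t\to\infty$. All the atoms are $O(t)$. By Weyl's inequalities, at most $d$ of them exceed $\|A_0\|$. Hence at most $k\min(d,k)$ factors of $\Delta_J$ are unbounded, and $\Delta_J^2=O(t^{2k\min(d,k)})$.

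Moreover $\prod_Js_j^2=O(t^{2k})$, while $\prod_J\lambda_j$ and $\|q_J(A)s\|$ are $O(t^k)$. The number of terms in \eqref{eq:ZT} stays bounded. So $Z_k$ and $T_k$ are $O(t^{2k\min(d,k)+3k})$ along every ray of the positive orthant. This bounds their degree.
\end{proof}

\subsection{Graded designs}

The second consequence describes how PLS allocates its components between different scales. We call a design \emph{graded} if the observations fall into groups, each group has its own basis vector $e$ and a \emph{level} $l\in\{0,1,\dots\}$, and the covariate of the group is $\eta^le$. Here $\eta>0$ is a small parameter.

A group of size $N$ whose responses have sum $S\ne0$ gives the atom $\eta^{2l}N$. The PLS prediction on this group is
\begin{equation}\label{eq:pred}
\big(1-\hat Q_k(\eta^{2l}N)\big)S/N.
\end{equation}
The prediction is zero if the group is absent or if $S=0$. Groups of the same level and the same size give a single atom.

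\begin{lem}\label{lem:graded}
Fix the groups and the responses of a sample from a graded design. Let $r_l$ be the number of atoms of level $l$, and
$$k_l=\min\Big\{r_l,\Big(k-\sum_{l'<l}r_{l'}\Big)_+\Big\}.$$
As $\eta\to0$, the predictions on level $l$ converge to those of PLS with $k_l$ components fitted on that level alone. In particular, they converge to the group means if $k_l=r_l$, and to zero if $k_l=0$.
\end{lem}

\begin{proof}
If $k\ge r$, then $\hat Q_k$ vanishes at all the atoms and the claim follows from \eqref{eq:pred}. Let $k<r$. If the levels of the elements of $J$ are $l_{(1)}\le\dots\le l_{(k)}$, then $W_J$ has exact order
$$\eta^{\,4\sum_{a=1}^k(k-a+1)l_{(a)}}.$$
The exponent is minimal precisely for the sets having $k_l$ elements at each level $l$. Call these sets greedy. At most one level is partly filled by them, and their normalized weights converge to the weights \eqref{eq:heine} of that level alone. The other normalized weights tend to zero.

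Evaluate \eqref{eq:heine} at an atom $\lambda_i$ of level $l$. The sets containing $i$ contribute nothing. Suppose that $i\notin J$ and that the smallest atom $\lambda_{j^*}$ of $J$ has level greater than $l$. Put
$$J'=(J\setminus\{j^*\})\cup\{i\},\qquad \Pi=\prod_{j\in J}\frac{\max(\lambda_i,\lambda_j)}{\lambda_j}.$$
Then $\Pi\to\infty$ and $|\prod_{j\in J}(1-\lambda_i/\lambda_j)|\le\Pi$. The difference of two distinct atoms has the order of the larger one, so $W_J/Z_k\le W_J/W_{J'}=O(\Pi^{-2})$. The contribution of $J$ therefore tends to zero.

In each remaining set all the levels are at most $l$. The factors $1-\lambda_i/\lambda_j$ then tend to one for levels below $l$, and are constant for level $l$. So only the greedy sets contribute to the limit. If $k_l=r_l$, they all contain $i$ and the limit is zero. Otherwise the limit is \eqref{eq:heine} for level $l$ alone, with $k_l$ components.
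\end{proof}

\section{Stability of the PLS estimator}\label{sec:stab}

\subsection{Sensitivity on a cube}

For $w\in\{0,1\}^q$, let $w^{(i)}$ be $w$ with its coordinate $i$ changed. We use the following theorem. A proof is included in the appendix for completeness.

\begin{theorem}[\citealp{OA26}]\label{th:GL}
Let $F$ be a real polynomial of degree at most $d$ with no zero on $\{0,1\}^q$. If $w$ is uniform on $\{0,1\}^q$, then
$$\sum_{i=1}^q\PP\big(\sgn F(w)\ne\sgn F(w^{(i)})\big)\le8d\sqrt q.$$
\end{theorem}

\begin{lem}\label{lem:cube}
Let $C_0$ and $C_i^0,C_i^1$, $1\le i\le q$, be fixed finite samples. Assume that the covariates of all the $C_i^0$ and $C_i^1$ span a space of dimension at most $d$, with $d\ge1$. Let $D(w)$ be the concatenation of $C_0,C_1^{w_1},\dots,C_q^{w_q}$. For every admissible loss and every $z$,
$$\frac1q\sum_{i=1}^q\E_w\big|g_k(z,D(w))-g_k(z,D(w^{(i)}))\big|\le\frac{80\,k\min(d,k)}{\sqrt q}.$$
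\end{lem}

\begin{proof}
Let $z=(x,y)$ and $f(w)=\langle x,\hat\beta_k(D(w))\rangle$. Since $f$ takes finitely many values,
$$\ell(y,f(w))=\alpha_0+\sum_{a\ge1}\alpha_a\ind\{f(w)>t_a\},\qquad\sum_{a\ge1}|\alpha_a|\le2,$$
where each $t_a$ lies strictly between two consecutive values of $f$. For $t=t_a$, consider
$$F(w)=\sum_{j=0}^k\epsilon^{k-j}\big(\langle x,T_j\rangle-tZ_j\big),$$
with $T_j$ and $Z_j$ computed on $D(w)$. The observations of $C_i^1$ have weight $w_i$, and those of $C_i^0$ have weight $1-w_i$. By Lemma \ref{lem:degree}, $F$ has degree at most $5k\min(d,k)$.

Suppose that $D(w)$ has $r$ atoms. The terms with $j>\min(k,r)$ vanish. For $j=\min(k,r)$, the bracket equals $Z_j(f(w)-t)\ne0$. Hence, for $\epsilon>0$ small enough, $F$ has the sign of $f-t$ on the whole cube. It remains to apply Theorem \ref{th:GL} for each $a$.
\end{proof}

\subsection{Replacing or deleting a fold}

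For a new observation $z$ with law $P$, define
$$\theta_k=\E|g_k(z,D^{-1})-g_k(z,D^{-2})|,\qquad \delta_{k,U}=\E|g_k(z,D_U)-g_k(z,D_U^{-1})|.$$
We pass from a product law to the cube by drawing two candidates for each coordinate, as in \citet{BOW10}.

\begin{prop}\label{prop:stab}
For every admissible loss and every $k\ge1$, the following bounds hold.
\begin{enumerate}
\item For $P\in\mathcal P$, $\theta_k\le80k^2/\sqrt{V-1}$.
\item For $P\in\mathcal P_M$, $\theta_k\le320k\sqrt{Mb/(V-1)}$.
\item For $P\in\mathcal P$, $\sum_{U\in\mathcal W}\delta_{k,U}\le Ck^2$.
\end{enumerate}
\end{prop}

\begin{proof}
1. Apply Lemma \ref{lem:cube} with $q=V-1$, with $C_0$ empty and with independent folds $C_i^0,C_i^1$. Up to the order of the observations, each pair $(D(w),D(w^{(i)}))$ has the law of $(D^{-1},D^{-2})$.

\smallskip
2. We can pass from $D^{-1}$ to $D^{-2}$ by $b$ replacements of a single observation. Write $P=\sum_{j\le M}\pi_jP_j$, where $P_j$ is carried by one line, all $\pi_j$ are positive and $\pi_1$ is the largest. Let $S$ be a sample of size $n-b-1$ from $P$. Draw independently $z'$ from $P_j$ and $z''$ from $P_1$, and set
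$$e_j=\E|g_k(z,S\cup z')-g_k(z,S\cup z'')|.$$
The triangle inequality, through $z''$, gives $\theta_k\le2b\sum_j\pi_je_j$.

The law $P$ dominates the measure $\pi_j(P_j+P_1)/2$. So $S$ can be generated by marking each position with probability $\pi_j$, drawing the marked observations from $(P_j+P_1)/2$, and drawing the others from the remaining part of $P$. Let $N$ be the number of marks, and let $C_0$ consist of the unmarked observations.

At each marked position, and at one extra position, draw a candidate from $P_j$ and a candidate from $P_1$, and choose between them by a fair bit. Given $N$ and $C_0$, these $N+1$ positions are exchangeable. Their covariates span at most two dimensions. Lemma \ref{lem:cube} and the binomial bound $\E(N+1)^{-1}\le((n-b)\pi_j)^{-1}$ give
$$e_j\le160k\,\E(N+1)^{-1/2}\le\frac{160k}{\sqrt{(n-b)\pi_j}}.$$
We conclude with $\sum_j\sqrt{\pi_j}\le\sqrt M$.

\smallskip
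3. Apply Lemma \ref{lem:cube} with $q=2V-1$, with $C_0$ and the $C_i^0$ empty, and with independent folds $C_i^1$. This yields
$$\sum_U\PP\big(\mathrm{Bin}(2V-2,\tfrac12)=U-1\big)\,\delta_{k,U}\le\frac{80k^2}{\sqrt{2V-1}}.$$
For $U\in\mathcal W$, the binomial probability is at least $c/\sqrt V$ by Stirling's formula.
\end{proof}

\subsection{From stability to cross-validation}

The next lemma is a version of the classical argument of \citet{RW78}. Put
$$G_v=\frac1b\sum_{z\in B_v}g_k(z,D^{-v})-L_k(D^{-v}),\qquad\bar G_k=\frac1V\sum_{v=1}^VG_v.$$

\begin{lem}\label{lem:RW}
We have $\E\bar G_k^2\le1/(4n)+\theta_k/b$, and
$$\tfrac12\,\E|L_k(D^{-1})-L_k(D^{-2})|\le\mathcal E_k(P)\le\theta_k+\Big(\frac1{4n}+\frac{\theta_k}b\Big)^{1/2}.$$
\end{lem}

\begin{proof}
Given $D^{-v}$, the variable $G_v$ is centered and has variance at most $1/(4b)$. Let $G_1'$ be $G_1$ computed with an independent copy of $B_2$, and let $G_2'$ be $G_2$ computed with an independent copy of $B_1$. Integrating over $B_1$ or over $B_2$ shows that $G_1G_2'$, $G_1'G_2$ and $G_1'G_2'$ are centered. Therefore
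$$\E G_1G_2=\E(G_1-G_1')(G_2-G_2')\le\E(G_1-G_1')^2\le\theta_k/b.$$
The last step holds because, given the two training sets, $G_1-G_1'$ is a centered mean of $b$ independent differences of losses, each bounded by one. This proves the bound on $\E\bar G_k^2$.

The upper bound on $\mathcal E_k(P)$ follows from $\CV_k=\bar G_k+V^{-1}\sum_vL_k(D^{-v})$. The lower bound follows from the triangle inequality, since $\CV_k$ is symmetric in the folds.
\end{proof}

\section{Ties between eigenvalues}\label{sec:ties}

Suppose that there are $m$ disjoint groups, called the \emph{leading groups}, each having probability $\rho$. Let $R(D)$ be the number of distinct non-zero sizes of these groups in a sample $D$. When they form level $0$ of a graded design and their responses equal one, PLS needs exactly $R(D)$ components to fit them.

\begin{lem}\label{lem:ties}
Let $n\ge n_0$ and $k\ge2$. There are an integer $m\in[2,k]$ and a number $\rho\in(0,1/(8m)]$, depending only on $(k,b,V)$, with the following properties.
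\begin{enumerate}
\item With probability at least $c\Gamma_1$, all the leading groups appear in both $D^{-1}$ and $D^{-2}$, and $R(D^{-2})=R(D^{-1})-1$. If $b\ge k$, we may also require that $R(D^{-1})=m$.
\item Let $b\ge k$ and $U\in\mathcal W$. Given that the first observation of $B_1$ is not in a leading group, the event $\{R(D_U^{-1})=m,\ R(D_U)=m-1\}$ has probability at least $c\Gamma_1$. Moreover $\PP(R(D_U)=m-1)\le C\Gamma_1$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: local estimates.} Let $N=(N_1,\dots,N_m)$ be the group sizes among $\nu$ observations. Put $\sigma^2=\nu\rho$, and assume that $m\rho\le1/8$ and that $\sigma$ is large. The characteristic function of $N_l-N_j$ is $\varphi(t)=(1-2\rho(1-\cos t))^\nu$. It satisfies
$$(1-\sigma^2t^2)_+\le\varphi(t)\le e^{-2\sigma^2(1-\cos t)}.$$
We use the lower bound on $|t|\le1/\sigma$, where $\cos t\ge1/2$, and the upper bound on $|t|\ge\pi/2$. This gives
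\begin{equation}\label{eq:loc1}
\PP(N_l-N_j=1)=\frac1{2\pi}\int_{-\pi}^\pi\varphi(t)\cos t\,dt\ge\frac1{3\pi\sigma}-\frac{e^{-2\sigma^2}}2\ge\frac1{10\sigma}.
\end{equation}

A multinomial vector is a vector of independent Poisson variables conditioned on its sum. Hence the density of $N$ with respect to $m$ independent Poisson variables of mean $\sigma^2$ is at most
$$\frac{\max_a\PP(\mathrm{Poi}(\nu(1-m\rho))=a)}{\PP(\mathrm{Poi}(\nu)=\nu)}\le C.$$
A Poisson variable of mean $\sigma^2$ takes any given value with probability at most $C/\sigma$. If two pairs of indices are distinct, the second has an index outside the first, and we can condition on all the other coordinates. So, for all integers $a,a'$ and $\{j,l\}\ne\{j',l'\}$,
\begin{equation}\label{eq:loc2}
\PP(N_l-N_j=a)\le\frac C\sigma,\qquad\PP(N_l-N_j=a,\ N_{l'}-N_{j'}=a')\le\frac C{\sigma^2}.
\end{equation}
Finally, some $N_j$ vanishes with probability at most $me^{-\sigma^2}$.

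\smallskip
\emph{Step 2: isolating one tie.} Fix two vectors $\xi,\xi'$ of non-negative integers and a set $S\subset\{1,\dots,m\}$ containing their supports. Call a pair of indices \emph{watched} if it meets $S$. Let $a(\xi,\xi')$ be the number of ordered pairs $(j,l)$ such that
$$\xi_j=1,\qquad\xi_l=\xi'_j=\xi'_l=0.$$
Assume that $m|S|\le c_0\sigma$, where $c_0$ is a small universal constant. If there is such a pair, then $S$ is non-empty and $\sigma\ge2/c_0$ is large.

For such a pair, $N_l=N_j+1$ creates a tie between $j$ and $l$ in $N+\xi$, but not in $N+\xi'$. Remove from this event the outcomes where a coordinate of $N$ vanishes, or where another watched pair is tied in one of the two vectors. By \eqref{eq:loc1} and \eqref{eq:loc2}, what remains has probability at least
$$\frac1{10\sigma}-\frac{2Cm|S|}{\sigma^2}-me^{-\sigma^2}\ge\frac1{20\sigma}.$$
These remaining events are disjoint for different pairs. So, with probability at least $a(\xi,\xi')/(20\sigma)$, all the $N_j$ are positive, no watched pair is tied in $N+\xi'$, and exactly one is tied in $N+\xi$.

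The two vectors agree outside $S$. On this event $N+\xi$ therefore has one distinct value fewer than $N+\xi'$. If $S=\{1,\dots,m\}$, the latter has $m$ distinct values.

\smallskip
\emph{Step 3: choice of the parameters.} Put $\psi(m)=m^{3/2}\min(m,b)^{1/2}$. Let $V_0\ge4$ be a universal constant with $c_0\sqrt{V_0}\ge32$, and assume first that $V\ge V_0$. Let $m\le k$ be the largest integer with $\psi(m)\le c_0\sqrt V/8$. Then $m\ge2$. Since $\psi(m+1)\le4\psi(m)$,
$$c\Gamma_1\le\psi(m)/\sqrt V\le\Gamma_1.$$
Set $h=\min(m,b)$ and $\rho=h/(8bm)$. Both $m\rho$ and $b\rho$ are at most $1/8$.

For assertion 1, let $\xi$, $\xi'$ and $N$ be the group sizes in $B_1$, in $B_2$ and in the other folds. For assertion 2, let $\xi$ be the sizes among the last $b-1$ observations of $B_1$, let $\xi'=0$, and let $N$ be the sizes in $D_U^{-1}$. In both cases $N$ is independent of $(\xi,\xi')$, and
$$\frac{Vh}{16m}\le\sigma^2\le\frac{Vh}{4m}.$$
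Take $S=\{1,\dots,m\}$ if $b\ge m$, and take the union of the supports of $\xi$ and $\xi'$ otherwise. Then $m|S|\le2mh\le c_0\sigma$.

A given ordered pair is counted in $a(\xi,\xi')$ with probability $b\rho(1-2\rho)^{2b-1}$ in the first case. In the second case $b\ge2$, and the probability is $(b-1)\rho(1-2\rho)^{b-2}$. Both are at least $b\rho/4$, so $\E a(\xi,\xi')\ge mh/64$. By Step 2, the required events have probability at least
$$\frac{mh}{1280\,\sigma}\ge\frac{\psi(m)}{640\sqrt V}\ge c\Gamma_1.$$
If $b\ge k$, Step 1 with $\nu=Ub$ and $\sigma^2=U/8$ also gives $\PP(R(D_U)<m)\le Cm^2/\sqrt V\le C\Gamma_1$.

Assume finally that $V<V_0$. Then $\Gamma_1\ge V_0^{-1/2}$, and $b\ge4$ if $n_0$ is large. Take $m=2$ and $\rho=1/(8b)$. For assertion 1, prescribe the sizes $(1,1)$ in $B_1$ and $(1,2)$ in $B_2$. For assertion 2, prescribe $(1,0)$ in $B_1$ and $(1,2)$ in $B_2$. In both cases prescribe $(0,0)$ in the other folds, of which there are at most $2V_0$. These patterns have probability at least $c$.
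\end{proof}

\section{Error of cross-validation}\label{sec:cv}

\subsection{Main result}

\begin{theorem}\label{th:main}
Let $n\ge n_0$, $2\le k\le\sqrt n$ and $b\ge k$. For each of the losses $\ell_2$ and $\ell_{01}$,
\begin{equation}\label{eq:main}
c\min\Big(1,\frac{k^2}{\sqrt V}\Big)\le\sup_{P\in\mathcal P}\mathcal E_k(P)\le C\,\Psi\Big(\frac{k^2}{\sqrt V}\Big).
\end{equation}
Along any sequence of such parameters, the supremum tends to zero if and only if $V/k^4\to\infty$. If also $V\le n^{2/3}$, it has exact order $\min(1,k^2/\sqrt V)$.

The upper bound holds for every admissible loss and all $k\ge1$, $b\ge1$, $V\ge2$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma \ref{lem:RW} and the first point of Proposition \ref{prop:stab}. If $V\le n^{2/3}$, then $1/b\le k^2/\sqrt V$, so $\Psi(k^2/\sqrt V)\le2k^2/\sqrt V$. Since $\mathcal E_k\le1$, the two consequences follow from \eqref{eq:main}. The lower bound for $\ell_{01}$ is contained in Theorem \ref{th:small} below. We prove it here for $\ell_2$.

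Take $m$ and $\rho$ from Lemma \ref{lem:ties}. Consider the following graded design in dimension $k+1$, with $y=1$ everywhere.
\begin{itemize}
\item Level $0$ consists of the $m$ leading groups, each of probability $\rho$.
\item Each of the levels $1,\dots,k-m$ consists of one group of probability $1/(8k)$.
\item Level $k-m+1$ consists of one \emph{main group}. It carries the remaining probability, which is at least $3/4$.
\end{itemize}
Call a sample \emph{complete} if it contains all these groups. A training set has at least $n/2$ observations. It therefore misses one of the groups of positive level with probability at most
\begin{equation}\label{eq:miss}
(k+1)e^{-n/(16k)}\le(\sqrt n+1)e^{-\sqrt n/16}.
\end{equation}
This is negligible compared with $\Gamma_1\ge n^{-1/2}$.

In a complete sample, $R+k-m$ atoms precede the main group. Apply Lemma \ref{lem:graded}. As $\eta\to0$, the prediction tends to one on every group other than the main one. On the main group it tends to zero if $R=m$, and to one if $R<m$.

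By Lemma \ref{lem:ties} and \eqref{eq:miss}, with probability at least $c\Gamma_1$ both $D^{-1}$ and $D^{-2}$ are complete, $R(D^{-1})=m$ and $R(D^{-2})=m-1$. On this event,
$$\lim_{\eta\to0}L_k(D^{-1})\ge3/4,\qquad\lim_{\eta\to0}L_k(D^{-2})=0.$$
There are finitely many assignments of the observations to groups, and their law does not depend on $\eta$. For $\eta$ small enough, Lemma \ref{lem:RW} thus gives $\mathcal E_k(P)\ge c\Gamma_1$.
\end{proof}

In this example the response is an exact linear function of the covariates, and least squares makes no error on a complete sample. The failure is due entirely to the way PLS counts eigenvalues. With five or ten folds it already occurs for two components and three covariates.

\subsection{Small folds and leave-one-out}

A fold with fewer than $k$ observations cannot change the sizes of $k$ groups. It affects fewer pairs of eigenvalues, and the threshold changes accordingly.

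\begin{theorem}\label{th:small}
Let $n\ge n_0$, $2\le k\le\sqrt n$ and $b\ge1$. For the loss $\ell_{01}$,
$$c\min(1,\Gamma)\le\sup_{P\in\mathcal P_{3k}}\mathcal E_k(P)\le C\,\Psi(\Gamma).$$
Along any sequence of such parameters, the supremum tends to zero if and only if $V/(k^3\min(k,b))\to\infty$. For leave-one-out, this condition is $n/k^3\to\infty$.
\end{theorem}

\begin{proof}
The first two points of Proposition \ref{prop:stab} give $\theta_k\le C\Gamma$, for $b\ge k$ and for $b<k$ respectively. The upper bound follows from Lemma \ref{lem:RW}.

For the lower bound, many ties may be present at once. We therefore make the prediction depend on the parity of $R$. Again $y=1$ everywhere, and level $0$ consists of the leading groups of Lemma \ref{lem:ties}, with covariates $e_1,\dots,e_m$. For $1\le l\le k$, level $l$ has one group of probability $1/(8k)$, with covariate $\eta^le_{m+l}$. The remaining probability, at least $3/4$, is given to a \emph{probe} with covariate $\zeta x_0$, where $\zeta>0$ and
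$$x_0=e_1+2\sum_{l=1}^k(-1)^l\eta^le_{m+l}.$$
The covariate takes at most $2k+1$ values, so $P\in\mathcal P_{3k}$.

Call a sample complete if it contains all the groups other than the probe. Set $\zeta=0$ for the moment. The probes then contribute nothing to $A$ or $s$, and the design is graded. On a complete sample, Lemma \ref{lem:graded} shows that the predictions tend to one on the levels $0,\dots,k-R$ and to zero on the others. Hence
$$\lim_{\eta\to0}\langle x_0,\hat\beta_k\rangle=1+2\sum_{l=1}^{k-R}(-1)^l=(-1)^{k-R}.$$
Fix $\eta$ so small that $\langle x_0,\hat\beta_k\rangle$ has this sign on each of the finitely many complete training sets. These sets have at least $k$ atoms, so $Z_k>0$ and $\hat\beta_k=T_k/Z_k$ is continuous at $\zeta=0$. The signs are thus unchanged for a small $\zeta>0$.

For this law, a complete training set misclassifies the probe if and only if $k-R$ is odd. By Lemma \ref{lem:ties} and \eqref{eq:miss}, with probability at least $c\Gamma_1$ the sets $D^{-1}$ and $D^{-2}$ are complete and their values of $R$ differ by one. In that case
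$$|L_k(D^{-1})-L_k(D^{-2})|\ge3/4-1/4.$$
Lemma \ref{lem:RW} concludes the proof.
\end{proof}

Over the whole class $\mathcal P$ and for $\ell_{01}$, the two theorems show that leave-one-out is consistent when $k=o(n^{1/4})$, and inconsistent when $n^{1/3}\le k\le\sqrt n$. We do not know where the threshold lies for unrestricted covariates.

\section{Refitting and choice of the number of components}\label{sec:refit}

\subsection{Exceptional sample sizes}

In practice PLS is often refitted on all the data. At a prescribed sample size, cross-validation can then fail for every number of folds. Take $k=1$ and the loss $\ell_2$. Let $(x,y)$ equal $(e_1,n)$ with probability $1-1/n$, and $(\sqrt{n-1}\,e_2,y_0)$ otherwise.

With probability at least $1/e$, exactly one observation is of the second kind. Then $A=(n-1)I$, so one component fits exactly and $L_1(D)=0$. Now remove a fold which does not contain that observation. The first eigenvalue becomes $n-1-b$. As $y_0\to\infty$, formula \eqref{eq:heine} gives $\hat Q_1(t)\to1-t/(n-1)$, so the residual at $e_1$ tends to $nb/(n-1)>1$. For large $y_0$ we obtain $\CV_1(D)\ge1-1/V$.

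The third point of Proposition \ref{prop:stab} shows that a given law has few sample sizes of this kind. We therefore average over the window $\mathcal W$, in which the sample size varies by a factor of at most $1+V^{-1/2}$.

\subsection{Error and regret of the refitted estimator}

We write $\bar\E$ for the expectation when $U$ is uniform on $\mathcal W$ and independent of the observations.

\begin{theorem}\label{th:refit}
Let $n\ge n_0$ and let the loss be $\ell_2$.
\begin{enumerate}
\item If $2\le k\le\min(b,\sqrt n)$, then
$$c\min\Big(1,\frac{k^2}{\sqrt V}\Big)\le\sup_{P\in\mathcal P}\bar\E\,|\CV_k(D_U)-L_k(D_U)|\le C\,\Psi\Big(\frac{k^2}{\sqrt V}\Big).$$
\item Let $3\le K\le\min(b,\sqrt n)$, and let $\hat k$ be any minimizer of $\CV_j(D_U)$ over $1\le j\le K$. Then
$$c\min\Big(1,\frac{K^2}{\sqrt V}\Big)\le\sup_{P\in\mathcal P}\bar\E\Big[L_{\hat k}(D_U)-\min_{1\le j\le K}L_j(D_U)\Big]\le C\,\Psi\Big(\frac{K^3}{\sqrt V}\Big).$$
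\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} With $\bar G_j$ computed on $D_U$,
$$\CV_j(D_U)-L_j(D_U)=\bar G_j+\frac1U\sum_{v=1}^U\big(L_j(D_U^{-v})-L_j(D_U)\big).$$
By Lemma \ref{lem:RW} and Proposition \ref{prop:stab}, $\bar\E\bar G_j^2\le Cj^2/(b\sqrt V)$. The last term has mean absolute value at most $|\mathcal W|^{-1}\sum_U\delta_{j,U}\le Cj^2/\sqrt V$. This proves the first upper bound. The regret is at most $2\max_j|\CV_j-L_j|$. We bound $\max_j|\bar G_j|$ by $(\sum_j\bar G_j^2)^{1/2}$ and sum the other terms over $j$. This proves the second.

\smallskip
\emph{Lower bound in 1.} Use the law in the proof of Theorem \ref{th:main}, and fix $U\in\mathcal W$. Let $\Omega$ be the event that $D_U$ is complete and $R(D_U)=m-1$. Let $\phi$ be the proportion of observations which belong to the main group and whose training set is complete with $R=m$. By symmetry, $\E[\phi\ind_\Omega]$ is the probability that $\Omega$ holds and the first observation is counted in $\phi$. So Lemma \ref{lem:ties} and \eqref{eq:miss} give
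\begin{equation}\label{eq:phi}
\E[\phi\ind_\Omega]\ge c_1\Gamma_1,\qquad\PP(\Omega)\le C_1\Gamma_1,
\end{equation}
with universal constants $c_1$ and $C_1$. In the limit $\eta\to0$, we have $\CV_k(D_U)\ge\phi$, and $L_k(D_U)=0$ on $\Omega$. The lower bound follows, because one small value of $\eta$ serves for all $U\in\mathcal W$.

\smallskip
\emph{Lower bound in 2.} Take the same law with $k=K-1$. Transfer a probability $\gamma\le1/8$ from the main group to a new last level. This level has $n$ \emph{noise groups}, each of probability $\gamma/n$, in which $y=\pm1/2$ with equal probabilities. Completeness still refers to the original groups. The bounds \eqref{eq:phi} remain valid, with constants independent of $\gamma$. With $c_2=c_1/(2C_1)$, they imply
\begin{equation}\label{eq:phi2}
\PP(\Omega,\ \phi\ge c_2)\ge c_1\Gamma_1/2.
\end{equation}
We set $\gamma=\min(1/8,c_2/4)$.

Let $N_a$ and $S_a$ be the size and the response sum of noise group $a$ in $D_U$. Let $n_1$ be the number of noise groups of size one. Since $n\le bU\le2n$, we have $\E n_1\ge3\gamma n/4$ and $\E\sum_aN_a^3\le n$. The moments of the $N_a$ are bounded, so the Efron--Stein inequality shows that $n_1$, $\sum_aN_a$ and $\sum_aN_a^3$ have variance $O(n)$. Outside an event of probability $O(1/n)$, we therefore have
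\begin{equation}\label{eq:noise}
\sum_aN_a\le2\gamma bU,\qquad n_1\ge\gamma n/2,\qquad\sum_aN_a^3\le2n.
\end{equation}
Since $\Gamma_1\ge n^{-1/2}$, the events in \eqref{eq:phi2} and \eqref{eq:noise} hold together with probability at least $c\Gamma_1$. We work on their intersection and let $\eta\to0$.

On any training set, $K$ components fit all the original groups that are present. On an absent group, the prediction is zero for any number of components. With $j\le k$ components, each observation counted in $\phi$ has loss one. Hence, in the limit,
$$\CV_j(D_U)-\CV_K(D_U)\ge\phi-2\gamma>0\qquad(j\le k),$$
so that $\hat k=K$ for small $\eta$.

On the full sample, however, the tie frees one component. With $k$ components, PLS fits all the original groups and predicts zero on the noise. With $K$ components, it spends one component on the noise. By Lemma \ref{lem:graded}, the prediction on noise group $a$ then tends to $tS_a$, where
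$$1\ge t=\frac{\sum_aS_a^2}{\sum_aN_aS_a^2}\ge\frac{n_1}{\sum_aN_a^3}\ge\frac\gamma4.$$
On a noise group, a prediction $u$ has mean loss $1/4+u^2$ if $|u|\le1/2$, and at least $1/2$ otherwise. Keeping only the groups of size one, we find
$$\lim_{\eta\to0}\big(L_K(D_U)-L_k(D_U)\big)\ge\frac\gamma n\cdot\frac{n_1t^2}4\ge\frac{\gamma^4}{128}.$$
The regret is always non-negative and $k\ge K/2$. The lower bound follows.
\end{proof}

\section{Conclusion}

The Vandermonde weights of the residual polynomials govern the worst-case behaviour of cross-validation for PLS. Their degree limits the effect of a fold, and their zeros produce designs on which this limit is reached. Under the assumptions of Theorem \ref{th:main}, the critical number of folds is $k^4$. Under those of Theorem \ref{th:small}, it is $k^3\min(k,b)$. These are worst-case statements: the extremal laws use exact ties and widely separated scales, and fewer folds may be enough for a particular law.

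Two gaps remain. For leave-one-out with unrestricted covariates, the critical number of components lies between $n^{1/4}$ and $n^{1/3}$. For the choice among all of $1,\dots,K$ components, the critical number of folds lies between $K^4$ and $K^6$.

\appendix
\section{Proof of Theorem \ref{th:GL}}

The theorem is due to \citet{OA26}, and we claim no credit for the argument below.

Identify the cube with $\{-1,1\}^q$, and give the functions on it the standard inner product. Let $\mathcal V_a$ be the space of functions $\sqrt{|F|}\,f$ with $\deg f\le a$, and $\mathcal V_{-1}=\{0\}$. Let $\Pi_a$ be the orthogonal projector onto $\mathcal V_a\ominus\mathcal V_{a-1}$. It has rank $\binom qa$. Put
$$M=\sum_{a=0}^q\Big(a-\frac q2\Big)\Pi_a,\qquad\mu_h=2^{-q}\sum_{\mathrm{dist}(w,w')=h}4M_{ww'}^2,$$
where the sum runs over ordered pairs at Hamming distance $h$. Computing $\mathrm{tr}\,M^2$ gives $\sum_h\mu_h=q$.

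Multiplication by $w_j$ is a symmetric orthogonal operator $X_j$ which maps $\mathcal V_a$ into $\mathcal V_{a+1}$. So $\Pi_aX_j\Pi_{a'}=0$ when $|a-a'|>1$. With $\Phi(t)=e^{itM}X_je^{-itM}$, it follows that
$$MX_j-X_jM=\frac{\Phi(\pi/2)-\Phi(-\pi/2)}{2i},$$
which has norm at most one. Its row $w$ gives $\sum_{w':\,w'_j\ne w_j}4M_{ww'}^2\le1$. Hence $4M_{ww'}^2\le1$ on every edge, and $\sum_hh\mu_h\le q$. Comparing with $\sum_h\mu_h=q$, we get $\sum_{h\ge2}\mu_h\le\mu_0$, and so $q-\mu_1\le2\mu_0$.

Let $H$ be multiplication by $\sgn F(w)\prod_jw_j$. A polynomial of degree less than $q$ is orthogonal to $\prod_jw_j$. Thus $\Pi_aH\Pi_{a'}=0$ when $a+a'<q-d$. The numbers $2^{-q}\|\Pi_aH\Pi_{a'}\|_{\mathrm{HS}}^2$ form the joint law of two $\mathrm{Bin}(q,1/2)$ variables $a$ and $a'$. The variables $u=a-q/2$ and $u'=q/2-a'$ have the same law, satisfy $u'-u\le d$, and
$$\tau:=2^{-q}\|MH+HM\|_{\mathrm{HS}}^2=\E(u-u')^2.$$
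Let $\chi(t)=t|t|$. Then $(u-u')^2\le2|\chi(u)-\chi(u')|$, and $\chi(u)-\chi(u')$ is centered. Therefore
$$\tau\le4\,\E(\chi(u')-\chi(u))_+\le4d\,\E(|u|+|u'|)\le4d\sqrt q.$$

Let $\mathcal S$ be the set of ordered edges on which $\sgn F$ changes. The multiplier $H$ takes the same value at both ends of such an edge. Reading the entries of $MH+HM$ on the diagonal and on $\mathcal S$ gives $\mu_0+2^{-q}\sum_{\mathcal S}4M_{ww'}^2\le\tau$. Consequently
$$2^{-q}|\mathcal S|\le2^{-q}\sum_{\mathcal S}4M_{ww'}^2+(q-\mu_1)\le\tau+\mu_0\le2\tau\le8d\sqrt q.\eqno\square$$

\end{document}
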